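# Lasso Universality Under Linearly Dependent Covariates: The Optimal Rate and a Sharp Oracle Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X=AZB$, where $Z$ has independent sub-Gaussian entries and $A,B$ mix its rows and columns. Mesforush and Parhi showed that, for a fixed penalty $\lambda$ and under a deterministic dual-feasibility condition, the lasso equals the oracle lasso and its squared error is universal. We prove that the whole lasso vector can be coupled with the solution of an explicit Gaussian fixed-design problem to within $n^{-1/2+o(1)}$ in Euclidean norm. The exponent is optimal. The result holds for every penalty above a constant multiple of $n^{-1/2}$ and requires no sparsity, incoherence or delocalization. It yields a deterministic criterion for the oracle property that is necessary and sufficient outside a window of width $n^{-1/2+o(1)}$. The earlier condition remains sufficient down to $\lambda\asymp n^{-1/4}$ and can give the wrong answer below that scale.

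## 1. Introduction

Consider the estimation of $\beta^\star\in\mathbb R^d$ from
$$y=X\beta^\star+\xi,\qquad X=AZB,\qquad \xi\sim\mathcal N(0,\sigma^2I_n).$$
The latent matrix $Z\in\mathbb R^{n\times d}$ has independent entries. The deterministic matrices $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{d\times d}$ create dependence between samples and between features. Let $S=\operatorname{supp}(\beta^\star)$ and $k=|S|$. For $S\subseteq I\subseteq[d]$, define
$$\hat\beta^I\in\operatorname*{arg\,min}_{\operatorname{supp}(\beta)\subseteq I}\Big\{\frac1{2n}\|y-X\beta\|^2+\lambda\|\beta\|_1\Big\}.\tag{1.1}$$
The choice $I=[d]$ gives the lasso, and $I=S$ gives the oracle lasso. A property of these estimators is *universal* if it is asymptotically unchanged when $Z$ is replaced by a standard Gaussian matrix $G$.

Mesforush and Parhi [15] proved universality for this model through a noiseless problem. Put $\tau_n=\operatorname{tr}(A^\top A)/n$ and $b_j=Be_j$. Let $\beta^{\det}$ minimize $\frac{\tau_n}2\|B(\beta-\beta^\star)\|^2+\lambda\|\beta\|_1$ over vectors supported in $S$. They assume that $d\asymp n$, that $k=o(n)$, that $\lambda$ is fixed, that $\tau_nB_S^\top B_S$ is uniformly positive definite, and that
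$$\mathcal I^{\det}:=\tau_n\max_{j\notin S}|b_j^\top B(\beta^\star-\beta^{\det})|\le(1-\eta)\lambda\tag{1.2}$$
for a fixed $\eta>0$. Their Theorem 1 says that the lasso is then unique and equal to the oracle lasso with probability tending to one. We call this conclusion the *oracle property*. Universality of the squared error (SE) follows, without a rate.

For fixed $\lambda$, the limiting error is pure shrinkage bias. Consistent estimation requires $\lambda\to0$, and the noise and the design then enter the answer. This leads to our question:

> *Down to the noise scale $\lambda\approx n^{-1/2}$, how accurately is the lasso universal, and exactly when does it have the oracle property?*

### 1.1 Contributions and Outline

Theorem 1 couples $\hat\beta^I$ and its score vector with a Gaussian fixed-design lasso, with expected Euclidean error $n^{-1/2+o(1)}$. Besides norm bounds, it needs only a lower bound on $\tau_n$ and on the sparse eigenvalues of $B_I$. Corollary 1 gives SE and sup-norm universality at the same rate, without (1.2).

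Theorem 2 replaces (1.2) by a noise-averaged criterion and proves the converse. Corollary 2 recovers [15, Theorem 1] and extends it to $\lambda\ge C_\eta n^{-1/4}$.

Section 3 proves the oracle property for all $\lambda\ge n^{-1/2+\epsilon}$ in the three matrix families of [15]. It also shows that both exponents, $1/4$ and $1/2$, are sharp. Sections 4 and 5 contain the main proofs, and the lemmas are proved in the appendices.

The main obstacle is that $B(\hat\beta^I-\beta^\star)$ can have large coordinates, so a single entry of $Z$ need not be a small perturbation. We remove the columns of $Z$ in increasing order of the mean of this vector, in absolute value. When $D$ columns remain, the coordinates being removed are $O(D^{-1/2})$, and only a $D$-dimensional projection of the response affects the estimator. These two facts make each entry a perturbation of size about $n^{-1/2}$.

### 1.2 Related work

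**Gaussian Designs.** The lasso risk for i.i.d. Gaussian designs was computed in [3], and a correlated Gaussian model is treated in [1]. For $A=I_n$, our fixed-design problem is that of Celentano, Montanari and Wei [6]. Their concentration bound is for Gaussian $Z$ and resolves errors of order about $n^{-1/4}$ in our normalization. It also covers penalties that are small multiples of $n^{-1/2}$, which we do not treat for the full lasso.

**Non-Gaussian and Dependent Designs.** Universality of averaged quantities is known for independent entries [11], independent rows under a pointwise normality condition [17], block dependence [13, 19], and certain nearly deterministic matrices [7]. Ridge regression with $X=AZB$ is studied in [16]. Han [10] proves entrywise universality for independent entries and sufficiently regular separable penalties. Lovig, Wang and Fan [14] show that localization can destroy universality of non-separable algorithms, and prove universality for generic mixing matrices.

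Closest in method is [22], which interpolates between empirical risk minimization and a surrogate driven by one Gaussian vector. That work assumes independent samples, a Poincaré inequality and losses of bounded slope, and gives no rate for the pure $\ell^1$ penalty.

**Techniques.** Trading a random interaction for independent Gaussian fields is the interpolation method of [9, 2]. Smoothing by the Gaussian part of an interpolation is familiar from Stein's method [8]. Our continuity argument follows the self-consistent comparison of [12]. Changing variables through the optimality conditions is related to estimator augmentation [23]. The passage from the oracle lasso to the full lasso is the primal-dual witness argument of [21].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, $H=A^\top A$, and $a_i=Ae_i$. The Wasserstein distance for the Euclidean norm is $W_1$. If a minimizer is not unique, we take the one of least norm. Constants $c,C$ depend only on the constant $K$ below.

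An event holds *with very high probability* (w.v.h.p.) if its complement has probability $O(n^{-N})$ for every $N$. We write $Y\prec\Psi$, or $Y=O_\prec(\Psi)$, if $|Y|\le n^\epsilon\Psi$ w.v.h.p. for every $\epsilon>0$, uniformly in all indices. The variables to which we apply this notation have polynomially bounded moments. Exceptional events can therefore be dropped from expectations, and $\prec$ passes to conditional expectations.

## 2. Main Universality Results

Fix $K\ge2$, and let $K_0$ be a sufficiently large integer depending only on $K$.

**Assumption 1.** The entries of $Z$ are independent, independent of $\xi$, and have mean zero, variance one and sub-Gaussian norm at most $K$. Moreover,
$$\|A\|,\ \|B\|,\ \|\beta^\star\|\le K,\qquad \tau_n\ge K^{-1},\qquad \sigma,\ d/n\in[K^{-1},K],\qquad\lambda\ge n^{-1}.$$

**Assumption 2.** The effective dimension $m=\min\{|I|,\lceil\lambda^{-2}\rceil\}$ satisfies $m\le n/K_0^2$. Also, $\|Bv\|\ge\|v\|/K$ for every $v$ supported in $I$ with at most $K_0m$ nonzero entries.

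For the full lasso with a well-conditioned $B$, Assumption 2 holds for every signal once $\lambda\ge2K_0/\sqrt n$ and $n$ is large. For $I=S$, both assumptions follow from those of [15], even without (1.2).

### 2.1 The Fixed-Design Problem

Let $g\sim\mathcal N(0,I_d)$. For $\chi,\nu>0$, define
$$\beta^f\in\operatorname*{arg\,min}_{\operatorname{supp}(\beta)\subseteq I}\Big\{\frac\chi2\|B(\beta-\beta^\star)\|^2-\sqrt{\frac\nu n}\,g^\top B(\beta-\beta^\star)+\lambda\|\beta\|_1\Big\}.\tag{2.1}$$
Set $x^f=\sqrt nB(\beta^f-\beta^\star)$ and $\omega^f=\sqrt\nu g-\chi x^f$. The parameters are chosen to solve
$$\begin{aligned}\chi&=\tfrac1n\operatorname{tr}\big[H(I_n+\delta H)^{-1}\big],&\nu&=\tfrac1n\operatorname{tr}\big[(\sigma^2H+\rho H^2)(I_n+\delta H)^{-2}\big],\\ \delta&=\tfrac1{n\sqrt\nu}\,\mathbb E\,g^\top x^f,&\rho&=\tfrac1n\mathbb E\|x^f\|^2.\end{aligned}\tag{2.2}$$

**Proposition 1.** *Under Assumptions 1 and 2, system (2.2) has a solution with $(\delta,\rho)\in[0,1]\times[0,K^4+1]$. Every such solution satisfies $c\le\chi,\nu\le C$ and $\delta\le Cm/n$.*

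The proof is in Appendix A. Fix any such solution. It does not involve the law of $Z$.

### 2.2 Universality Results

Let $\hat\omega=n^{-1/2}Z^\top A^\top(y-X\hat\beta^I)$. The correlation of column $j$ with the residual is then $X_j^\top(y-X\hat\beta^I)/n=b_j^\top\hat\omega/\sqrt n$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Then (1.1) has a unique solution w.v.h.p. For every $\epsilon>0$ and $n\ge n_0(K,\epsilon)$, there is a coupling such that*
$$\mathbb E\|\hat\beta^I-\beta^f\|+n^{-1/2}\,\mathbb E\|\hat\omega-\omega^f\|\le n^{-1/2+\epsilon}.$$
*In particular, $W_1\big(\hat\beta^I(Z),\hat\beta^I(G)\big)\le2n^{-1/2+\epsilon}$.*

**Corollary 1.** *In the same setting, let $\mathcal R=\mathbb E\|\beta^f-\beta^\star\|$ and let $f$ be 1-Lipschitz. For large $n$, each of*
$$\mathbb E\big|f(\hat\beta^I)-\mathbb Ef(\beta^f)\big|,\qquad\mathbb E\|\hat\beta^I-\mathbb E\beta^f\|_\infty,\qquad\mathbb E\big|\|\hat\beta^I-\beta^\star\|^2-\mathcal R^2\big|$$
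*is at most $n^{-1/2+\epsilon}$. If $\mathcal R\ge n^{-1/2+\epsilon}$, then $\|\hat\beta^I-\beta^\star\|^2/\mathcal R^2\to1$ in probability.*

For the oracle property, take $I=S$ in (2.1) and (2.2), and define
$$\mathcal I=\chi\max_{j\notin S}\big|b_j^\top B(\beta^\star-\mathbb E\beta^f)\big|.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold with $I=S$, and fix $\epsilon>0$.*

1. *If $\mathcal I\le\lambda-n^{-1/2+\epsilon}$, then with probability tending to one the lasso is unique and equals the oracle lasso.*
2. *If $\mathcal I\ge\lambda+n^{-1/2+\epsilon}$, then with probability tending to one every lasso solution has a nonzero coordinate outside $S$.*

**Corollary 2.** *In the setting of Theorem 2, $|\mathcal I-\mathcal I^{\det}|\le C\sqrt{m/n}$. Hence, for $\lambda\ge C_\eta n^{-1/4}$, the oracle property holds under (1.2) and fails if $\mathcal I^{\det}\ge(1+\eta)\lambda$.*

## 3. Instantiations of the Universality Results

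### 3.1 Orthogonal, Gaussian and Uniformly Rotated Mixing Matrices

Let $k=o(n)$, and consider the three families in [15, Section 3] under the nondegeneracy conditions stated there. That section verifies the required bounds on $A$, $B$, $\tau_n$ and $B_S^\top B_S$, with probability tending to one in the random cases.

For scaled orthogonal transforms, $B^\top B$ is diagonal, so $\mathcal I=0$.

Now let $B$ have i.i.d. Gaussian entries, or be a diagonal matrix conjugated by a uniform orthogonal matrix. Condition on $A$ and $B_S^\top B_S$, which fixes the bounded vector $\bar h=\beta_S^\star-\mathbb E\beta^f_S$. The vector $(B^\top B)_{S^c,S}\bar h$ has a rotation-invariant law, and its norm is $O_{\mathbb P}(1)$. Thus $\mathcal I=O_{\mathbb P}(\sqrt{\log d/d})$.

Applying Theorem 2 conditionally on $A$ and $B$ gives the oracle property in all three families for every $\lambda\ge n^{-1/2+\epsilon}$.

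### 3.2 Failure of the Noiseless Condition Below $n^{-1/4}$

Take $A=I_n$, $d=n$, and an even $k$ with $\sqrt n\ll k\ll n$. Let $\lambda=k^{-1/2}$ and $S=[k]$. Let $\beta^\star$ equal $2\lambda$ on the first half of $S$ and $\lambda$ on the second half. Let $v$ be supported in $S$, equal to $k^{-1/2}$ on the first half and $-k^{-1/2}$ on the second. Put $B=I_d+ve_{k+1}^\top$.

Every coordinate of $\beta_S^\star-\beta_S^{\det}$ equals $\lambda$. Hence $\mathcal I^{\det}=0$, and (1.2) holds for every $\eta\in(0,1)$.

The oracle fixed-design problem is soft thresholding at level $\lambda/\chi$, with noise level $\varsigma=\sqrt{\nu/n}/\chi\asymp n^{-1/2}$. Proposition 1 gives $\lambda/\chi-\lambda=O(\sqrt k/n)=o(\varsigma)$, and $\lambda/\varsigma\to\infty$. Therefore $\beta_l^\star-\mathbb E\beta_l^f$ equals $\lambda+o(\varsigma)$ on the first half and $\lambda-\varsigma/\sqrt{2\pi}+o(\varsigma)$ on the second. It follows that
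$$\mathcal I\asymp\sqrt{k/n}\gg n^{-1/4}\gg\lambda.$$
By Theorem 2 the oracle property fails, even for Gaussian $Z$.

### 3.3 Optimality of the Rate

Take $A=I_n$, $B=I_d$, $\beta^\star=e_1$ and $\lambda=1/2$. Let $\sigma$ be fixed and let the entries of $Z$ be i.i.d. with a fixed law. Since $\mathcal I=0$, with probability tending to one the first lasso coordinate is
$$\hat\beta_1=1+\frac{Z_1^\top\xi/n-1/2}{\|Z_1\|^2/n}.$$
Consequently $\sqrt n(\hat\beta_1-\frac12)\Rightarrow\mathcal N\big(0,\sigma^2+\frac14(\mathbb EZ_{11}^4-1)\big)$. Whenever $\mathbb EZ_{11}^4\ne3$,
$$\liminf_n\sqrt n\,W_1\big(\hat\beta(Z),\hat\beta(G)\big)>0.$$
So the exponent in Theorem 1 cannot be improved, and fluctuations of order $n^{-1/2}$ need not be universal.

## 4. Proof of Theorem 1

In this section and the appendices, $B$ stands for $B_I$ and $\beta$ ranges over $\mathbb R^I$. We write $w=B(\beta-\beta^\star)$ and $x=\sqrt nw$.

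### 4.1 The Interpolation

As a function of the field $p=\sqrt\nu g$, the vector $x^f$ is a rescaled proximal map. It is therefore monotone and $\chi^{-1}$-Lipschitz. Put
$$\bar x=\mathbb Ex^f,\qquad\bar w=\bar x/\sqrt n,\qquad\delta_j=\frac1n\mathbb E\frac{\partial x^f_j}{\partial p_j}\in[0,C/n],\qquad\rho_j=\frac1n\mathbb E(x^f_j)^2.$$
Then $\sum_j\rho_j=\rho$, and $\sum_j\delta_j=\delta$ by Gaussian integration by parts. We write $\delta_J,\rho_J$ for sums over $j\in J$. Reorder the columns of $Z$ and the rows of $B$ so that $|\bar w_j|$ is nonincreasing. Then
$$|\bar w_j|\le Cj^{-1/2}.\tag{4.1}$$

Let $D_0$ be the least power of two exceeding $\log^2n$. The path has one stage for each $D=2^{\lceil\log_2d\rceil},\dots,4D_0,2D_0$, in that order. Stage $D$ has block $J=\{j\le d:D/2<j\le D\}$ and local time $t\in[0,1]$. Set $t_j=1$ for $j>D$, $t_j=t$ for $j\in J$, and $t_j=0$ otherwise. The stages are concatenated into a global time $\theta\in[0,T]$, where $T=O(\log n)$.

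At time $\theta$, define
$$M=Z\operatorname{diag}(\sqrt{1-t_j}),\qquad\chi_j=t_j\chi,\qquad\delta(\theta)=\sum_jt_j\delta_j,\qquad\rho(\theta)=\sum_jt_j\rho_j,$$
and $R=(I_n+\delta(\theta)AA^\top)^{-1}$. Take independent Gaussian variables $p_j\sim\mathcal N(0,t_j\nu)$ and $\zeta\sim\mathcal N(0,\sigma^2I_n+\rho(\theta)AA^\top)$. Consider
$$\mathcal L(\beta)=\tfrac12(\zeta-AMw)^\top R(\zeta-AMw)+\tfrac12\sum_j\chi_jx_j^2-p^\top x+\tfrac12\|\beta-\beta^\star\|^2+n\lambda\|\beta\|_1.$$
At $\theta=0$, this is $n$ times the objective (1.1), plus a negligible ridge term. The ridge term makes the minimizer unique and piecewise affine in $(p,\zeta)$, with a Lipschitz constant polynomial in $n$ and $\|M\|$.

From now on $\beta$ denotes the minimizer. It is the first component of the unique solution $(\beta,r,\omega)$ of the following system, in which $u=A^\top r$:
$$\begin{aligned}r+\delta(\theta)Au+n^{-1/2}AMx&=\zeta,\\ \omega+\operatorname{diag}(\chi_j)x-n^{-1/2}M^\top u&=p,\\ \sqrt nB^\top\omega-(\beta-\beta^\star)&\in n\lambda\,\partial\|\beta\|_1.\end{aligned}\tag{4.2}$$
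A change of $M$, $\chi_j$ or $\delta(\theta)$ can be moved to the right-hand sides of (4.2). So for a $C^1$ function $\phi$ of the solution and $j\in J$, almost everywhere,
$$\partial_{M_{ij}}\phi=\frac{u_i\partial_{p_j}\phi-x_ja_i^\top\nabla_\zeta\phi}{\sqrt n},\qquad\partial_{\chi_j}\phi=-x_j\partial_{p_j}\phi,\qquad\partial_{\delta(\theta)}\phi=-(Au)^\top\nabla_\zeta\phi.\tag{4.3}$$

**Test functions.** Write $\zeta=\zeta^a+\zeta^b$, where the summands are independent and have covariances $\frac{\sigma^2}2I_n$ and $\Sigma=\frac{\sigma^2}2I_n+\rho(\theta)AA^\top$.

Fix a starting time $\theta_*$, with stage $D_*$, block $J_*$ and local time $t_*$. For $\theta\ge\theta_*$, write $p=p^a+p^b$ with independent Gaussian summands, where $p^a$ has variance $t_*\nu/2$ on $J_*$ and vanishes elsewhere. On the current block, the coordinates of $p^b$ have a variance $\nu_b\in[t\nu/2,t\nu]$, and $d\nu_b/dt=\nu$.

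A *test function* is any of
$$f(\sqrt n\beta,\omega),\qquad q^\top r,\qquad\frac{\|u\|^2}{\sqrt n},\qquad\frac{(\zeta^a)^\top Au}{\sqrt n},\qquad\frac{(p^a)^\top x}{\sqrt{t_*D_*}}.\tag{4.4}$$
Here $f$ is $C^1$ and 1-Lipschitz, and $q$ is a deterministic unit vector. The last function is omitted if $t_*=0$. Test functions are always differentiated with $p^a$ and $\zeta^a$ held fixed.

Finally, set
$$\Theta_u=\sum_ia_i^\top\nabla_\zeta u_i,\qquad\Theta_x=\sum_{j\in J}\partial_{p_j}x_j,$$
$$\hat\chi=\frac{\Theta_u+u^\top A^\top\Sigma^{-1}\zeta^b}{2n},\qquad\hat\delta=\frac{\Theta_x+x_J^\top p^b_J/\nu_b}{2n}.$$

### 4.2 Auxiliary Lemmas

The first two lemmas give dimension-free stability of the solution. Call
$$\ell(\beta)=\tfrac12\beta^\top Q\beta-\pi^\top\beta+\lambda\|\beta\|_1+\text{const}$$
*regular* if $Q\succeq0$, $\|Q\|\le C_1$, $\|\pi\|\le C_1$, and $v^\top Qv\ge\|v\|^2/C_1$ for all $K_0m$-sparse $v$. The constant $C_1$ comes from Lemma 2 and does not depend on $K_0$.

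**Lemma 1.** *A regular objective has at most one minimizer, and its norm is at most $C$. Let $\beta,\beta'$ minimize regular objectives $\ell,\ell'$, and put $\mathfrak e=\nabla(\ell'-\ell)(\beta)$. Then*
$$\|\beta'-\beta\|\le C\|\mathfrak e\|,\qquad0\le\ell'(\beta)-\ell'(\beta')\le C\|\mathfrak e\|^2.$$

Let $Z_0$ consist of the first $D_0$ columns of $Z$. Let $P$ be the orthogonal projection onto the span of the first $\min(D,d)$ columns of $RAZ$. Choose $C_2$ so that $\|p\|+\|\zeta\|+\sqrt\nu\|g\|\le C_2\sqrt n/2$ w.v.h.p. at every time.

**Lemma 2.** *There is an event $\mathcal Z$, determined by $Z$, with $\mathbb P(\mathcal Z^c)\le e^{-c\log^2n}$, on which the following hold at all times.*

1. *$\|Z\|\le C\sqrt n$, all entries of $Z$ and $A^\top RAZ$ are at most $\log n$ in absolute value, and $\max_i\|Pa_i\|\le C\sqrt{D/n}\log n$.*
2. *If $\|p\|+\|\zeta\|\le C_2\sqrt n$, then $\mathcal L/n$ is regular. It remains regular if the ridge term is dropped, if one entry of $M$ changes by at most $2\log n$, and if $\delta(\theta)$ and the $\chi_j$ increase by at most one. The objective (2.1) is regular when $\sqrt\nu\|g\|\le C_2\sqrt n$.*
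3. *At time $T$, for $N=A^\top RA$ and for $N=(A^\top RA)^2$, we have $\|Z_0^\top NZ_0-\operatorname{tr}(N)I_{D_0}\|\le D_0\sqrt n\log n$.*

Both lemmas are proved in Appendix B. They imply that, w.v.h.p., $\|r\|+\|x\|\le C\sqrt n$ and the Jacobian of $(\sqrt n\beta,r,\omega)$ in $(p,\zeta)$ has norm at most $C$. Every test function therefore has gradient at most $C$ w.v.h.p.

Call $Z_0$ *good* if $\mathbb P(\mathcal Z^c\mid Z_0)\le e^{-(c/2)\log^2n}$. This holds w.v.h.p. by Markov's inequality. **Until the last step of Section 4.3, and in Appendices C–F, we condition on a good $Z_0$.** All estimates are uniform in its value.

The next lemma identifies the end of the path. With $R$ evaluated at time $T$, let $r^\circ=-RAZ_0\bar w_{[D_0]}$.

**Lemma 3.** *At time $T$, set $\sqrt\nu g_j=p_j$ for $j>D_0$, and draw the other coordinates of $g$ independently. Then*
$$\sqrt n\|\beta-\beta^f\|+\|\omega-\omega^f\|+\|r-R\zeta-r^\circ\|+\|A^\top r^\circ\|_\infty\prec1,$$
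$$|\operatorname{tr}(A^\top RA)/n-\chi|+|\mathbb E\|u\|^2/n-\nu|\prec n^{-1/2}.$$

The proof is in Appendix C. At earlier times, we measure the distance from this endpoint by
$$\Delta_0=\|\mathbb Er-r^\circ\|+W_1(x,x^f),$$
$$\Delta=\Delta_0+\frac{|\mathbb E\|u\|^2-n\nu|+|\mathbb E\Theta_u-n\chi|}{\sqrt n}+\sqrt{\frac tD}\,|\mathbb E\Theta_x-n\delta_J|.$$
The function $\Delta_0$ is continuous in $\theta$. A weak bound on it already gives optimal concentration.

**Lemma 4.** *Suppose $\Delta_0\le n^{1/10}$ and $t\ge1/n$. Then each of $u_i$, $x_j$, $\|u\|^2/\sqrt n$ and $\|x_J\|^2/\sqrt n$ differs from its mean by $O_\prec(1)$. Moreover,*
$$\mathbb E|\hat\chi-\mathbb E\Theta_u/n|\prec n^{-1/2},\qquad\mathbb E|\hat\delta-\mathbb E\Theta_x/n|\prec(nt)^{-1/2}.$$

The proof is in Appendix D. The last two lemmas describe the effect of one entry. For a test function $\phi$, $i\in[n]$ and $j\in J$, let $F_{ij}(s)$ be $\mathbb E[\phi\mid Z]$ computed with $M$ replaced by $M+se_ie_j^\top$.

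**Lemma 5.** *For $t>0$, the functions $F_{ij}$ are smooth, and*
$$\begin{aligned}\frac12\sum_{i,j}\mathbb EF_{ij}''(0)={}&\mathbb E\,\nabla_{p_J}\phi^\top\Big(\frac{\|u\|^2}{2n}\frac{p^b_J}{\nu_b}-\hat\chi x_J\Big)\\&+\mathbb E\,\nabla_\zeta\phi^\top A\Big(\frac{\|x_J\|^2}{2n}A^\top\Sigma^{-1}\zeta^b-\hat\delta u\Big)+O(n^{-1/2}).\end{aligned}$$

**Lemma 6.** *If $\Delta_0\le n^{1/10}$ and $1/n\le t<1$, then*
$$\sum_{i,j}\Big|\frac{\mathbb E[Z_{ij}F_{ij}'(0)]}{\sqrt{1-t}}-\mathbb EF''_{ij}(0)\Big|\prec\frac1t.$$

The proofs are in Appendices E and F.

### 4.3 Proof of Theorem 1

**Step 1: the derivative along the path.** Let $\phi$ be a test function. By (4.3) and Gaussian integration by parts,
$$\begin{aligned}\frac d{d\theta}\mathbb E\phi={}&-\sum_{i,j}\frac{\mathbb E[Z_{ij}F'_{ij}(0)]}{2\sqrt{1-t}}+\mathbb E\,\nabla_{p_J}\phi^\top\Big(\frac\nu2\frac{p_J^b}{\nu_b}-\chi x_J\Big)\\&+\mathbb E\,\nabla_\zeta\phi^\top A\Big(\frac{\rho_J}2A^\top\Sigma^{-1}\zeta^b-\delta_Ju\Big).\end{aligned}\tag{4.5}$$
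For $t\le1/n$, formula (4.3) and the bound on $\|Z\|$ show that this is $O(\sqrt{n/t})$. That interval contributes $O(1)$ per stage.

Now let $t\ge1/n$ and suppose $\Delta_0\le n^{1/10}$. Insert Lemmas 5 and 6 in (4.5) and use the gradient bound. Up to $O_\prec(1/t)$, the absolute value of (4.5) is at most
$$C\,\mathbb E\Big[\sqrt{\tfrac Dt}\,\Big|\nu-\frac{\|u\|^2}n\Big|+\|x_J\|\,|\chi-\hat\chi|+\sqrt n\,\Big|\rho_J-\frac{\|x_J\|^2}n\Big|+\sqrt n\,|\delta_J-\hat\delta|\Big].$$
By Lemma 4, replacing the random quantity inside each absolute value by its mean costs $O_\prec(t^{-1/2})$.

The first, second and fourth mean differences are part of $\Delta$. For the third, note that $\big|\mathbb E\|x_J\|-\mathbb E\|x_J^f\|\big|\le\Delta_0$ and $\mathbb E\|x^f_J\|\le\sqrt{n\rho_J}$. Also $\operatorname{Var}\|x_J^f\|\le C$, and
$$\operatorname{Var}\|x_J\|\le\mathbb E\big|\|x_J\|^2-\mathbb E\|x_J\|^2\big|\prec\sqrt n.$$
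Therefore
$$n^{-1/2}\big|\mathbb E\|x_J\|^2-n\rho_J\big|\le(2\sqrt{\rho_J}+n^{-2/5})\Delta_0+O_\prec(1).$$
Altogether,
$$\Big|\frac d{d\theta}\mathbb E\phi\Big|\le\kappa(\theta)\Delta(\theta)+O_\prec(1/t),\qquad\kappa(\theta)=C\Big(\sqrt{\frac D{nt}}+\sqrt{\rho_J}+n^{-2/5}\Big).\tag{4.6}$$
The sizes $D$ are dyadic and $\sum_J\rho_J\le\rho$. By Cauchy–Schwarz, $\int_0^T\kappa\le C\sqrt{\log n}$.

**Step 2: closing the estimate.** Suppose $\Delta_0\le n^{1/10}$ on $[\theta_*,T]$. By Lemma 3, each term of $\Delta(\theta_*)$ is at most
$$C\sup_\phi|\mathbb E_{\theta_*}\phi-\mathbb E_T\phi|+O_\prec(1),$$
where the supremum is over (4.4). The first three test functions handle $\Delta_0$ and $\mathbb E\|u\|^2$. For the other two terms, integration by parts at time $\theta_*$ gives
$$\mathbb E(\zeta^a)^\top Au=\tfrac{\sigma^2}2\mathbb E\Theta_u,\qquad\mathbb E(p^a)^\top x=\tfrac{t_*\nu}2\mathbb E\Theta_x.$$
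At time $T$, Lemma 3 shows that the same two expectations are $\frac{\sigma^2}2n\chi+O_\prec(\sqrt n)$ and $\frac{t_*\nu}2n\delta_{J_*}+O_\prec(\sqrt{t_*D_*})$.

Integrating (4.6) now gives, for any fixed $\epsilon>0$ and large $n$,
$$\Delta(\theta_*)\le n^\epsilon+C\int_{\theta_*}^T\kappa\Delta.$$
The same inequality holds at every later starting time. Grönwall's inequality yields $\Delta\le n^\epsilon e^{C\sqrt{\log n}}\le n^{2\epsilon}$ on $[\theta_*,T]$.

For $\epsilon<1/20$, this strictly improves the assumed bound on $\Delta_0$. Since $\Delta_0(T)\prec1$ and $\Delta_0$ is continuous, the bound extends to $[0,T]$. Hence $\Delta\prec1$ along the whole path, and (4.6) gives $|\mathbb E_0\phi-\mathbb E_T\phi|\prec1$.

**Step 3: the endpoints.** Take $\phi=f(\sqrt n\beta,\omega)$. At time $T$, Lemma 3 replaces its mean by $\mathbb Ef(\sqrt n\beta^f,\omega^f)$ at cost $O_\prec(1)$. At time zero, Lemma 1 removes the ridge term at cost $O(n^{-1/2})$ and gives uniqueness in (1.1).

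Finally, average over $Z_0$. Exceptional events are negligible because $\|\hat\beta^I\|_1\le\|y\|^2/(2n\lambda)$, and $\beta^f$ satisfies an analogous bound. Kantorovich–Rubinstein duality gives
$$W_1\big((\sqrt n\hat\beta^I,\hat\omega),(\sqrt n\beta^f,\omega^f)\big)\prec1.\qquad\blacksquare$$

## 5. Proofs of Theorem 2 and the Corollaries

### 5.1 Proof of Corollary 1

By Lemma 1, $\beta^f$ is $Cn^{-1/2}$-Lipschitz in $g$ on a ball that contains $g$ w.v.h.p. Lipschitz extension and Gaussian concentration give $f(\beta^f)-\mathbb Ef(\beta^f)\prec n^{-1/2}$. A union bound gives $\|\beta^f-\mathbb E\beta^f\|_\infty\prec n^{-1/2}$. Theorem 1 transfers both bounds in expectation to $\hat\beta^I$.

For the SE statements, take $f=\|\cdot-\beta^\star\|$ and use $\|\hat\beta^I\|\le C$ w.v.h.p. ∎

### 5.2 Proof of Theorem 2

The vector $\omega^f$ is $C$-Lipschitz in $g$ and has mean $\chi\sqrt nB(\beta^\star-\mathbb E\beta^f)$. Gaussian concentration and Theorem 1 with $I=S$ give
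$$\mathbb E\Big|\max_{j\notin S}\frac{|X_j^\top(y-X\hat\beta^S)|}n-\mathcal I\Big|\le n^{-1/2+\epsilon/2}.$$

In case 1, the maximum is below $\lambda$ with probability at least $1-n^{-\epsilon/2}$. Then $\hat\beta^S$ satisfies the optimality conditions of the full lasso. All lasso solutions have the same residual, so the strict inequality forces them to vanish outside $S$. They therefore solve the oracle problem, whose solution is unique w.v.h.p.

In case 2, the maximum exceeds $\lambda$ with the same probability. A lasso solution supported in $S$ would solve the oracle problem and have its residual. This would violate the optimality conditions. ∎

### 5.3 Proof of Corollary 2

Let $x^{\det}=\sqrt nB(\beta^{\det}-\beta^\star)$, which has norm at most $C\sqrt n$. Monotonicity of $\partial\|\cdot\|_1$ gives $(x^f-x^{\det})^\top(\omega^f+\tau_nx^{\det})\ge0$. Thus
$$\chi\|x^f-x^{\det}\|^2\le\sqrt\nu\,g^\top(x^f-x^{\det})+|\tau_n-\chi|\,\|x^{\det}\|\,\|x^f-x^{\det}\|.$$
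The first term on the right has mean $n\nu\delta$, and $|\tau_n-\chi|\le C\delta$. Since $\delta\le Cm/n$, we obtain $\mathbb E\|x^f-x^{\det}\|^2\le Cm$. This proves $|\mathcal I-\mathcal I^{\det}|\le C\sqrt{m/n}$.

As $m\le\lambda^{-2}+1$, this bound is at most $\eta\lambda/2$ when $\lambda\ge C_\eta n^{-1/4}$. Theorem 2 completes the proof. ∎

## 6. Conclusion

Under simultaneous row and column mixing, the lasso is within $n^{-1/2+o(1)}$ of a Gaussian fixed-design lasso, and no better exponent is possible. The oracle property is decided by the mean of the fixed-design solution.

Two cases remain outside these results. For the full lasso, we require $\lambda\sqrt n$ to exceed a constant. Also, the factor $n^{o(1)}$ prevents us from locating thresholds at the finer scale $\sqrt{\log d/n}$.

## Appendix A. Proof of Proposition 1

For $(\delta,\rho)$ in the stated rectangle, the first line of (2.2) defines $\chi,\nu\in[c,C]$. Let $(\delta',\rho')$ be the right-hand sides of the second line. They are nonnegative and continuous in $(\delta,\rho)$.

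Put $y^\star=\sqrt nB\beta^\star$. Problem (2.1) is a lasso with response $y^\star+\sqrt\nu g/\chi$ and residual $\omega^f/\chi$. Hence $\|\omega^f\|\le\|\chi y^\star+\sqrt\nu g\|$. Its equicorrelation set $\{l\in I:|b_l^\top\omega^f|=\sqrt n\lambda\}$ has size at most $\min\{|I|,K^2\|\omega^f\|^2/(n\lambda^2)\}$.

The degrees of freedom of a lasso fit with Gaussian response equal the expected rank of the equicorrelation columns [18]. Here the degrees of freedom are $n\chi\delta'$, so $\delta'\le Cm/n$.

The optimality conditions also give $(\omega^f)^\top(x^f+y^\star)\ge0$. Taking expectations yields $\rho'\le K^4+2\nu\delta'/\chi$. For large $K_0$, the rectangle is therefore mapped into itself, and Brouwer's theorem applies. ∎

## Appendix B. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** A minimizer satisfies
$$\beta^\top Q\beta+\lambda\|\beta\|_1=\pi^\top\beta\le C_1\|\beta\|.$$
If $K_0m\ge|I|$, then $Q\succeq C_1^{-1}$ and $\|\beta\|\le C_1^2$.

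Otherwise $m\ge\lambda^{-2}$. Split $\beta$ into blocks $\beta_{(1)},\beta_{(2)},\dots$ of $K_0m$ coordinates, in decreasing order of magnitude. Then
$$\sum_{l\ge2}\|\beta_{(l)}\|\le\frac{\|\beta\|_1}{\sqrt{K_0m}}\le\frac{C_1\|\beta\|}{\sqrt{K_0}}.$$
For large $K_0$, the triangle inequality gives $\|Q^{1/2}\beta\|\ge\|\beta\|/(2\sqrt{C_1})$. Hence $\|\beta\|\le4C_1^2$. The support of $\beta$ has size at most $\|\pi-Q\beta\|^2/\lambda^2\le K_0m/2$, again for large $K_0$.

In both cases $v=\beta'-\beta$ is $K_0m$-sparse. Since $\mathfrak e\in\partial\ell'(\beta)$,
$$0\ge\ell'(\beta')-\ell'(\beta)\ge\mathfrak e^\top v+\|v\|^2/(2C_1).$$
Both inequalities follow. Taking $\ell'=\ell$ gives uniqueness. ∎

**Proof of Lemma 2.** We use the standard sub-Gaussian bounds for linear forms and for $\|Z\|$, together with the Hanson–Wright inequality [20]. For a vector $\mathsf z$ with independent, centered, unit-variance coordinates of bounded sub-Gaussian norm, the latter states that
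$$\mathbb P(|\mathsf z^\top N\mathsf z-\operatorname{tr}N|>h)\le2\exp\big(-c\min\{h^2/\|N\|_F^2,\ h/\|N\|\}\big).$$
It gives part 3 entry by entry. The entrywise bounds in part 1 follow from a union bound, using a polynomially fine grid of values of $\delta(\theta)\in[0,1]$.

Apply Hanson–Wright to $Zv$ and use a $1/4$-net. On any fixed subspace of dimension $l$,
$$\|AZv\|^2\ge\tfrac12n\tau_n\|v\|^2\tag{B.1}$$
holds except with probability $2\cdot9^le^{-cn}$.

In particular, (B.1) holds on the first $c'n$ coordinates for a small $c'>0$. For $D\le c'n$ this gives
$$\|Pa_i\|\le Cn^{-1/2}\|Z_{[D]}^\top A^\top Ra_i\|\le C\sqrt{D/n}\log n.$$
For larger $D$, use $\|Pa_i\|\le K$.

Now fix a stage and a support of size at most $K_0m$. As $t$ varies, the vectors $\operatorname{diag}(\sqrt{1-t_j})Bv$ with $v$ on that support lie in one subspace of dimension at most $2n/K_0$. There are at most $(eKK_0)^{n/K_0}$ supports. For large $K_0$, (B.1) holds on all these subspaces except with probability $e^{-cn}$.

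The quadratic part of $\mathcal L/n$ has matrix
$$Q=B^\top\big(M^\top A^\top RAM/n+\operatorname{diag}(\chi_j)\big)B+n^{-1}\mathrm{Id}.$$
For sparse $v$, the terms other than the ridge term give
$$v^\top Qv\ge c\sum_j(1-t_j)(Bv)_j^2+c\sum_jt_j(Bv)_j^2\ge c\|v\|^2/K^2.$$
The upper bounds on $Q$ and $\pi$ are immediate. The allowed perturbations change only the constants, and the claim for (2.1) follows directly from Assumption 2. ∎

## Appendix C. Proof of Lemma 3

At time $T$, we have $|\delta(T)-\delta|\le CD_0/n$. This proves the trace estimate.

Apart from the ridge term, the smooth parts of $\mathcal L$ and of $n$ times (2.1) differ only in the first $D_0$ coordinates of $x$. At $x^f$, the difference of their gradients is
$$\big(Z_0^\top A^\top RAZ_0/n-\chi I_{D_0}\big)x^f_{[D_0]}-n^{-1/2}Z_0^\top A^\top R\zeta+\sqrt\nu g_{[D_0]}.$$
Its norm is $O_\prec(1)$ by Lemma 2. Lemma 1 gives $\sqrt n\|\beta-\beta^f\|\prec1$. The vectors $\omega$ and $\omega^f$ are the negative gradients of these smooth parts at the two solutions, so $\|\omega-\omega^f\|\prec1$.

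Gaussian concentration now gives $\|x_{[D_0]}-\bar x_{[D_0]}\|\prec1$. Hence $\|r-R\zeta-r^\circ\|\prec1$. The bound on $\|A^\top r^\circ\|_\infty$ follows from Lemma 2(1).

Finally, Lemma 2(3) gives
$$\mathbb E\|u\|^2=\operatorname{tr}\Big[\big(\sigma^2H+(\rho(T)+\|\bar w_{[D_0]}\|^2)H^2\big)(I_n+\delta(T)H)^{-2}\Big]+O_\prec(\sqrt n).$$
Since $\rho(T)+\|\bar w_{[D_0]}\|^2=\rho+O(D_0/n)$, this equals $n\nu+O_\prec(\sqrt n)$. ∎

## Appendix D. Proof of Lemma 4

We use three inequalities. For a standard Gaussian vector $\mathsf g$ and $l\ge2$, the Gaussian Poincaré inequality and the second-order Stein inequality [4] state that
$$\|f(\mathsf g)-\mathbb Ef(\mathsf g)\|_{L^l}\le C_l\big\|\,\|\nabla f(\mathsf g)\|\,\big\|_{L^l},\tag{D.1}$$
$$\mathbb E(\mathsf g^\top V-\operatorname{div}V)^2\le\mathbb E\|V\|^2+\mathbb E\|\nabla V\|_F^2.\tag{D.2}$$
Next, let $Y$ be a function of independent variables, and let $Y^{(e)}$ result from resampling variable $e$. Then [5, Theorem 2] gives
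$$\|Y-\mathbb EY\|_{L^l}\le C_l\Big\|\Big(\sum_e\mathbb E'(Y-Y^{(e)})^2\Big)^{1/2}\Big\|_{L^l},\tag{D.3}$$
where $\mathbb E'$ averages over the resampled variable.

**Step 1: differences of optimal values.** Consider
$$\psi=q^\top r+q'^\top x-\iota\|u\|^2/\sqrt n+\iota'\|x_J\|^2/\sqrt n,\qquad\iota,\iota'\in\{0,1\}.$$
The vectors $q,q'$ may depend on $(p,\zeta^a)$, and have norm at most $C$ w.v.h.p.

Let $\mathcal V=\min\mathcal L$. For $1\le\mu\le n^{1/4}$, a superscript $\mu$ refers to the problem with parameters
$$\zeta+\mu q,\qquad p-\mu q',\qquad\delta(\theta)+2\iota\mu/\sqrt n,\qquad\chi_j+2\iota'\mu\mathbf 1_{j\in J}/\sqrt n.$$
By Lemma 1, w.v.h.p.,
$$\|u^\mu-u\|+\|x^\mu-x\|\le C\mu,\qquad Y:=\mathcal V^\mu-\mathcal V=\mu\psi+O(\mu^2).\tag{D.4}$$

**Step 2: changing one entry.** Let $j>D_0$, $|s|\le2\log n$, and $\tilde x=x-\bar x$. Replace $(M,\zeta)$ by $(M+se_ie_j^\top,\zeta+s\bar w_ja_i)$. This changes $\zeta-AMw$ by $-sn^{-1/2}\tilde x_ja_i$. It changes the $x$-gradient of the objective by $O_\prec((|u_i|+|\tilde x_j|)/\sqrt n)$. By Lemma 1, it changes $\mathcal V$ by
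$$-sn^{-1/2}u_i\tilde x_j+O_\prec\big((u_i^2+\tilde x_j^2)/n\big).$$
The same holds for $\mathcal V^\mu$.

By (4.1), $|s\bar w_j|\le C$. So a shift of $\zeta^b$ by at most $|s\bar w_j|$ times $a_i$ has a likelihood ratio with bounded second moment. Also, $a_i^\top\nabla_{\zeta^b}Y=u_i^\mu-u_i$.

Let $\bar Y=\mathbb E[Y\mid Z]$, and let $\bar Y^{ij}$ be its value when only the matrix entry is changed. Undoing the noise shift and applying Cauchy–Schwarz gives
$$(\bar Y^{ij}-\bar Y)^2\prec\mathbb E\Big[\bar w_j^2(u_i^\mu-u_i)^2+\frac{(u_i^\mu\tilde x^\mu_j-u_i\tilde x_j)^2}n+\frac{1+u_i^4+\tilde x_j^4+(u_i^\mu)^4+(\tilde x_j^\mu)^4}{n^2}\,\Big|\,Z\Big].$$
Summing and using (D.4),
$$\sum_{i,\,j>D_0}(\bar Y^{ij}-\bar Y)^2\prec\mu^2+n^{-1}\mathbb E\big[\|u\|_4^4+\|\tilde x\|_4^4\,\big|\,Z\big].\tag{D.5}$$

**Step 3: iteration.** Suppose all $u_i$ and $x_j$ are within $O_\prec(N)$ of their means, where $1\le N\le\sqrt n$. This is true for $N=\sqrt n$.

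Lemma 3 and the hypothesis on $\Delta_0$ give $\|\mathbb Eu\|_4^4+\|\mathbb E\tilde x\|_4^4\prec n$. Applying $\|v\|_4^4\le\|v\|_\infty^2\|v\|^2$ to the centered vectors shows that (D.5) is $O_\prec(\mu^2+N^2)$. Choose $\mu=\sqrt N$. Then (D.3) and (D.4) give
$$\mathbb E[\psi\mid Z]-\mathbb E\psi\prec N/\mu+\mu=2\sqrt N.$$
For deterministic $q,q'$, inequality (D.1) gives $\psi-\mathbb E[\psi\mid Z]\prec1$. So $N$ can be replaced by $\sqrt N$.

Iterating any fixed number of times proves the first assertion of the lemma. It also proves, for all allowed $q,q'$, that
$$\mathbb E[\psi\mid Z]-\mathbb E\psi\prec1.\tag{D.6}$$

**Step 4: the divergences.** By (D.2), the two summands in the numerator of $\hat\chi$ differ by $O(\sqrt n)$ in $L^2$. By (D.1), the second is within $O(\sqrt n)$ in $L^2$ of their common conditional mean,
$$\mathbb E[\Theta_u\mid Z]=2\sigma^{-2}\,\mathbb E[(\zeta^a)^\top Au\mid Z].$$
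By (D.6) with $q=AA^\top\zeta^a/\sqrt n$, this is within $O_\prec(\sqrt n)$ of $\mathbb E\Theta_u$.

For $\hat\delta$, the two corresponding $L^2$ errors are $O(\sqrt{n/t})$. The common conditional mean is $(t\nu)^{-1}\mathbb E[p_J^\top x_J\mid Z]$. Apply (D.6) with $q'=p_J/\sqrt{tD}$, extended by zero. ∎

## Appendix E. Proof of Lemma 5

We first derive a change of variables that is also used in Appendix F. Fix $Z$, $i$ and $j\in J$. Condition on all Gaussian variables except $z=(p_J^b,\zeta^b)$, and let $\gamma$ be the density of $z$.

Choose $\alpha\in\mathbb R^n$ such that $c_i=R(a_i-\alpha)$ satisfies $M^\top A^\top c_i=0$. Both $\alpha=a_i$ and $\alpha=Pa_i$ qualify. Suppose $(\beta,r,\omega)$ solves (4.2). Direct substitution shows that $(\beta,r-sw_jc_i,\omega)$ solves (4.2) with matrix $M+se_ie_j^\top$ and right-hand sides
$$\zeta+sw_j\alpha,\qquad p-n^{-1/2}\big(su_i-s^2w_j\,a_i^\top c_i\big)e_j.\tag{E.1}$$

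Let $\Phi_s$ be the resulting map of $z$. The substitution is reversible, and (4.2) is uniquely solvable for each matrix. Hence $\Phi_s$ is a piecewise affine, bi-Lipschitz bijection, with polynomial Lipschitz constants. On each piece its Jacobian determinant never vanishes and equals one at $s=0$, so it is positive.

Fix a scale $a>0$. Then $\Phi_s(z)=z-v_s^1(e_j,0)-v_s^2(0,\alpha/a)$, where
$$v_s=sV+s^2\tilde V,\qquad V=\big(n^{-1/2}u_i,\,-aw_j\big),\qquad\tilde V=\big(-n^{-1/2}w_j\,a_i^\top c_i,\,0\big).$$
Let $\partial=(\partial_1,\partial_2)$ denote differentiation along the two directions $(e_j,0)$ and $(0,\alpha/a)$. Put $\Lambda_s=\gamma(\Phi_s(z))/\gamma(z)$.

For a locally Lipschitz $\psi$ with polynomially bounded gradient, define $\mathcal T_s\psi=\mathbb E_z\,\psi(\Phi_s^{-1}z)$. The $s$-derivative of the integrand is $\partial\psi^\top(I_2-\partial v_s)^{-1}\dot v_s$, evaluated at $\Phi_s^{-1}z$. The Jacobian determinant of $\Phi_s$ is $\det(I_2-\partial v_s)$. Changing variables therefore gives
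$$\frac d{ds}\mathcal T_s\psi=\mathbb E_z\big[\partial\psi^\top N_s\,\Lambda_s\big],\qquad N_s=\operatorname{adj}(I_2-\partial v_s)\,\dot v_s,\tag{E.2}$$
where $\operatorname{adj}$ is the adjugate. The integrand is smooth in $s$, and the integral has Gaussian decay locally uniformly in $s$. So $\mathcal T_s\psi$ is smooth, although only first derivatives of the solution appear.

Now take $\alpha=a_i$ and $a=1$. Then $c_i=0$ and $F_{ij}(s)=\mathbb E[\mathcal T_s\phi\mid Z]$. Differentiating (E.2) at zero gives
$$F_{ij}''(0)=\frac1n\mathbb E\left[\partial\phi^\top\left\{\begin{pmatrix}u_i\partial_2x_j-x_j\partial_2u_i\\x_j\partial_1u_i-u_i\partial_1x_j\end{pmatrix}+\begin{pmatrix}u_i\\-x_j\end{pmatrix}\Big(\frac{u_ip_j^b}{\nu_b}-x_ja_i^\top\Sigma^{-1}\zeta^b\Big)\right\}\,\middle|\,Z\right].$$
Sum over $i$ and $j\in J$. The terms containing $u_i\partial_2x_j$ and $x_j\partial_1u_i$ sum to the expectation of
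$$n^{-1}\nabla_{p_J}\phi^\top(\nabla_\zeta x_J)Au+n^{-1}\nabla_\zeta\phi^\top A(\nabla_{p_J}u)x_J,$$
which is $O(n^{-1/2})$. The remaining terms are those in the statement. ∎

## Appendix F. Proof of Lemma 6

Use Appendix E with $\alpha=Pa_i$ and $a=\sqrt{D/n}$. By Lemma 2, $\|\alpha/a\|\prec1$.

**Step 1: envelopes.** Define the deterministic numbers
$$U_{ij}=1+|a_i^\top(\mathbb Er-r^\circ)|+\sqrt{D/n}\,|\mathbb Ex_j-\bar x_j|.$$
The hypothesis on $\Delta_0$ gives
$$\max_{i,j}U_{ij}\le Cn^{1/10},\qquad\sum_{i,j}U_{ij}^8\le CnD.\tag{F.1}$$
Write $U=U_{ij}$. Lemmas 3 and 4 and (4.1) give $|u_i|\prec U$ and $|w_j|\prec U/\sqrt D$. Therefore
$$\|V\|\prec\frac U{\sqrt n},\qquad\|\tilde V\|\prec\frac U{\sqrt{nD}},\qquad\|\partial V\|\prec n^{-1/2},\qquad\|\partial\tilde V\|\prec n^{-1}.\tag{F.2}$$

Every test function is at most quadratic in $r$. Let $\tilde q$ be its partial gradient in $r$. Then $\|\tilde q\|\prec1$ and $\|\partial\tilde q\|\prec n^{-1/2}$. The substitution leading to (E.1) shows that
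$$F_{ij}(s)=\mathbb E\big[\mathcal T_s\phi+s\mathcal T_s\psi_1+s^2\mathcal T_s\psi_2\mid Z\big].\tag{F.3}$$
Here $\psi_1=-w_jc_i^\top\tilde q$, and $\psi_2$ is either zero or $n^{-1/2}w_j^2\|A^\top c_i\|^2$. Define
$$\Gamma_{ij}=n^{-1/2}\|\partial\phi\|+D^{-1/2}|c_i^\top\tilde q|+(nD)^{-1/2}.$$
We have $\sum_{i,j}\|\partial\phi\|^2\le n\|\nabla_{p_J}\phi\|^2+n\|A^\top P\nabla_\zeta\phi\|^2$ and $\sum_i(c_i^\top\tilde q)^2\le C\|\tilde q\|^2$. Consequently
$$\sum_{i,j}\Gamma_{ij}^2\prec1,\qquad\|\partial\psi_1\|\prec U\Gamma_{ij},\qquad\|\partial\psi_2\|\prec Un^{-1/2}\Gamma_{ij}.\tag{F.4}$$

Let $\mathcal E_{ij}$ be the summand in the lemma, and fix a small $\epsilon>0$. We will prove that
$$\mathcal E_{ij}\prec n^{2\epsilon}\,\frac{U^4}{t\sqrt{nD}}\,\mathbb E\Gamma_{ij}.\tag{F.5}$$

**Step 2: the case $U/\sqrt{nt}\le n^{-\epsilon}$.** Let $|s|\le2\log n$. Explicitly,
$$\log\Lambda_s=\frac{v_s^1p_j^b}{\nu_b}-\frac{(v_s^1)^2}{2\nu_b}+\frac{v_s^2}a\alpha^\top\Sigma^{-1}\zeta^b-\frac{(v_s^2)^2}{2a^2}\alpha^\top\Sigma^{-1}\alpha.$$
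The adjugate of a $2\times2$ matrix is linear in its entries. Hence (F.2) gives, uniformly in $s$,
$$\Lambda_s\prec1,\qquad|\dot\Lambda_s|\prec\frac U{\sqrt{nt}},\qquad|\ddot\Lambda_s|\prec\frac{U^2}{t\sqrt{nD}},$$
$$\|N_s\|\prec\frac U{\sqrt n},\qquad\|\dot N_s\|\prec\frac U{\sqrt{nD}},\qquad\|\ddot N_s\|\prec\frac U{n\sqrt D}.$$

We must check that the exceptional event remains negligible under the weight $\Lambda_s$. For $Z\in\mathcal Z$, the bounds above hold on the event $\Omega$ where $\|p\|+\|\zeta\|\le C_2\sqrt n$ and
$$|u_i|/U,\qquad\sqrt D|w_j|/U,\qquad|p_j^b|/\sqrt t,\qquad|\alpha^\top\Sigma^{-1}\zeta^b|/a$$
are all bounded by an arbitrarily small fixed power of $n$.

The function $\Lambda_s\det(I_2-\partial v_s)$ is the density ratio of $\Phi_s^{-1}z$ with respect to $z$, and the determinant is at least $n^{-C}$. By Lemma 1, changing one matrix entry by $s$ changes $u$ and $x$ by $O_\prec(1)$. Reversing (E.1) therefore gives the required bounds on $u_i$ and $w_j$ at $\Phi_s^{-1}z$. It also gives $\|\Phi_s^{-1}z-z\|\prec U/\sqrt n\le\sqrt t$. Thus $\Phi_s^{-1}z\in\Omega$ w.v.h.p., and the complement can be discarded.

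Differentiating (E.2) now bounds the first three derivatives of $\mathcal T_s\psi$ by $\mathbb E_z\|\partial\psi\|$ times
$$O_\prec\Big(\frac U{\sqrt n}\Big),\qquad O_\prec\Big(\frac{U^2}{t\sqrt{nD}}\Big),\qquad O_\prec\Big(\frac{U^3}{tn\sqrt D}\Big),$$
respectively, up to negligible errors. With (F.3) and (F.4), this yields, uniformly for $|s|\le2\log n$,
$$|F_{ij}'''(s)|\prec\frac{U^3}{t\sqrt{nD}}\,\mathbb E[\Gamma_{ij}\mid Z].\tag{F.6}$$

Let $Z'_{ij}$ be an independent copy of $Z_{ij}$, and put $s=\sqrt{1-t}\,(Z'_{ij}-Z_{ij})$. By exchangeability,
$$\mathbb E[Z_{ij}F'_{ij}(0)]=\mathbb E[Z'_{ij}F'_{ij}(s)].$$
Expand $F'_{ij}(s)$ to first order, with integral remainder. The constant term contributes zero, and the linear term contributes $\sqrt{1-t}\,\mathbb EF''_{ij}(0)$. The remainder is controlled by (F.6). The event $\mathcal Z^c\cup\{|Z'_{ij}|>\log n\}$ is negligible, since the formula for $F''_{ij}$ in Appendix E gives a polynomial bound at every matrix. This proves (F.5) in this case.

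**Step 3: the case $U/\sqrt{nt}>n^{-\epsilon}$.** By (F.1), $t\le1/2$. Evaluate (E.2) and (F.3) only at $s=0$, where $\Lambda_0=1$. Using $t\ge1/n$, we obtain
$$|F'_{ij}(0)|+|F''_{ij}(0)|\prec U^2\,\mathbb E[\Gamma_{ij}\mid Z].$$
Thus $\mathcal E_{ij}\prec U^2\,\mathbb E\Gamma_{ij}$. Since $1\le n^{2\epsilon}U^2/(nt)$ and $D\le Cn$, this implies (F.5).

**Step 4: summation.** By Cauchy–Schwarz, (F.1) and (F.4),
$$\sum_{i,j}\mathcal E_{ij}\prec\frac{n^{2\epsilon}}{t\sqrt{nD}}\Big(\sum_{i,j}U_{ij}^8\Big)^{1/2}\Big(\mathbb E\sum_{i,j}\Gamma_{ij}^2\Big)^{1/2}\prec\frac{n^{2\epsilon}}t.$$
Since $\epsilon$ was arbitrary, the lemma follows. ∎
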